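# Hessian damping accelerates the stochastic average gradient, up to an asymptotically sharp time step limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous obtained Nesterov's method by discretizing an ordinary differential equation (ODE) with Hessian damping $\beta=1/\sqrt L$, and kept the accelerated rate for stochastic gradients whose errors are assumed to decay quickly. We determine, for every $\beta>0$, how large the time step $h$ of that scheme can be when it uses the stochastic average gradient (SAG). The objective is an average of $n\ge2$ convex, $L$-smooth functions, and has a minimizer. Let $h_*=(n/\beta+L\beta)^{-1}$. If $h\ge\frac n{n-1}h_*$, the expected objective is unbounded on a one-dimensional quadratic. If $h<h_*$, the last iterate converges at the rate $O(1/k^2)$ on every such problem, in expectation and almost surely.

Consequently, Nesterov's convex method with SAG can diverge in expectation for every step size. With $\beta=1/\sqrt L$, its worst-case cost is at least of the same order as with full gradients. With $\beta=\sqrt{n/L}$, the scheme for $\mu$-strongly convex objectives has the linear rate $1-1/(n+1+2\sqrt{nL/\mu})$ per component gradient. This is the optimal order when $L/\mu$ is large compared with $n$.

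## 1 Introduction

Anonymous added a Hessian term to the ODE of Su et al. (2014), so that an Euler-type discretization gives Nesterov's method. Writing $\beta$ for the coefficient of that term, the equation is

$$\ddot x+\frac3t\dot x+\nabla f(x)=-\beta\Big(D^2f(x)\cdot\dot x+\frac1t\nabla f(x)\Big).\tag{H-ODE}$$

They take $\beta=1/\sqrt L$ and a time step $h\le1/\sqrt L$. Their stochastic theorem allows gradient errors with $\sum k|e_k|<\infty$, and they propose variance reduction as an application. However, the errors of a variance reduced estimator are produced by the iterates themselves. Whether they decay depends on $h$ and $\beta$.

We answer this question for the SAG estimator of Le Roux et al. (2012), which averages the most recently computed gradient of each of the $n$ components. The critical time step is

$$h_*(\beta):=\Big(\frac n\beta+L\beta\Big)^{-1}.\tag{1}$$

Theorem 3.3 proves the accelerated rate for $h<h_*$, with no assumption on the errors. Theorem 4.1 gives an example which diverges in expectation for $h\ge\frac n{n-1}h_*$. Three choices of damping illustrate the result.

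| Damping | $O(1/k^2)$ on every problem | Divergent example |
|---|---|---|
| $\beta=h$ (Nesterov's method with step $h^2$) | never | every $h>0$ |
| $\beta=1/\sqrt L$ (Anonymous) | $h<\frac1{(n+1)\sqrt L}$ | $h\ge\frac n{(n^2-1)\sqrt L}$ |
| $\beta=\sqrt{n/L}$ (maximizes $h_*$) | $h<\frac1{2\sqrt{nL}}$ | $h\ge\frac n{n-1}\cdot\frac1{2\sqrt{nL}}$ |

In the second row, $n$ SAG steps cover essentially the same ODE time as one full gradient step. The third row gains a factor of about $\sqrt n/2$.

When $f$ is $\mu$-strongly convex, write $C_f=L/\mu$. The damping $\sqrt{n/L}$ reaches expected relative accuracy $\varepsilon$ with $O((n+\sqrt{nC_f})\log(n/\varepsilon))$ component gradients. For $C_f\ge64$, the original parameters $h\le\beta=1/\sqrt L$ cannot give a worst-case linear rate better than $1-16/(n\sqrt{C_f})$.

Hessian damping and its first order form go back to Alvarez et al. (2002) and Attouch et al. (2016). For its role in algorithms, see Shi et al. (2022) and Attouch et al. (2022). Gradient errors are treated under summability conditions by Attouch et al. (2021) and Choudhary et al. (2025). Laborde & Oberman (2019) handle noise by decreasing the time step.

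Schmidt et al. (2017) proved the rate $1-\min\{1/(16C_f),1/(8n)\}$ for SAG and raised the question of accelerating it. Lin et al. (2015) did so with an outer loop, at the cost of a logarithmic factor. The order $\sqrt{nC_f}$ is optimal for large $C_f/n$ (Woodworth & Srebro, 2016), and other methods already attain it. Allen-Zhu (2017) and Zhou (2018) pull the iterate toward stored points. Lan & Zhou (2018a; 2018b) extrapolate a table of gradients, and evaluate each component at its own averaged point. The closest work is Driggs et al. (2019), who insert unmodified estimators into an accelerated scheme. Their estimators do not include SAG, and their dependence on $n$ is not optimal.

To our knowledge, the results below give the first single-loop acceleration of the unmodified SAG estimator at the optimal order, and the first asymptotically sharp step condition for it.

## 2 The scheme with stochastic average gradients

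Throughout, $f=\frac1n\sum_{i=1}^nf_i$ with $n\ge2$, each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, and $f$ has a minimizer $x^*$. We fix $h,\beta>0$, start from $x_0=v_0=y_0$, and write

$$a=h^2,\qquad b=h\beta,\qquad F=f-f(x^*),\qquad R=|x_0-x^*|.$$

The Bregman divergence of a function $\varphi$ is $D_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$.

**Definition 2.1.** *Let $i_1,i_2,\dots$ be independent and uniform on $\{1,\dots,n\}$. Let $\tau_i(k)$ be the last $j\in\{1,\dots,k\}$ with $i_j=i$, or $0$ if there is none. The SAG estimator and its gap function are*

$$g_k=\frac1n\sum_{i=1}^n\nabla f_i(y_{\tau_i(k)}),\qquad B_k(x)=\frac1n\sum_{i=1}^nD_{f_i}(x,y_{\tau_i(k)}).$$

Thus the table of gradients is filled once at $x_0$, and each later step computes one component gradient. We have $B_k\ge0$, and $f-B_k$ is an affine function with gradient $g_k$. Such averaged models appear in Mairal (2015). Here they are used only in the analysis.

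In both schemes below, $y_k$ is determined by $i_1,\dots,i_{k-1}$. Write $\mathbb E_k$ for expectation conditional on these indices.

**Lemma 2.2.** *For $k\ge1$, let $\delta_k=n(g_k-g_{k-1})$ and $D_k=D_f(x^*,y_k)$. Then*

$$\mathbb E_k\delta_k=\nabla f(y_k)-g_{k-1},\qquad \mathbb E_k|\delta_k|^2\le2LB_{k-1}(y_k),\tag{2}$$

$$\mathbb E_kB_k(y_k)=\Big(1-\frac1n\Big)B_{k-1}(y_k),\qquad \mathbb E_kB_k(x^*)=\Big(1-\frac1n\Big)B_{k-1}(x^*)+\frac{D_k}n.\tag{3}$$

*Proof.* When $i_k=i$, we have $\delta_k=\nabla f_i(y_k)-\nabla f_i(y_{\tau_i(k-1)})$. To obtain (2), average over $i$ and use $|\nabla f_i(x)-\nabla f_i(y)|^2\le2LD_{f_i}(x,y)$ (Nesterov, 2013, Theorem 2.1.5). Each term $D_{f_i}(x,y_{\tau_i(k-1)})$ is replaced by $D_{f_i}(x,y_k)$ with probability $1/n$, which gives (3). □

### 2.1 Convex case

**Definition 2.3.** *Fix $k_0\ge2$ and let $t_k=h(k+k_0)$. The scheme is*

$$y_k=x_k+\frac{2h}{t_k}(v_k-x_k),\qquad x_{k+1}=y_k-h\beta g_k,\qquad v_{k+1}=v_k-\frac{ht_k}2g_k.\tag{SAG-C}$$

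For $k_0=2$ and $\beta=1/\sqrt L$, this is the scheme (Sto-FE-C) of Anonymous with $e_k=g_k-\nabla f(y_k)$. For $k_0=2$ and $\beta=h$, it is Nesterov's method with step $h^2$ and gradient estimate $g_k$.

At step $k$ we abbreviate $s=k+k_0-1$. The momentum $p_k=y_k-x_k$ satisfies $v_k-y_k=\frac{s-1}2p_k$ and $p_{k+1}=\frac2{s+2}(v_{k+1}-x_{k+1})$. Hence

$$p_{k+1}=\rho_kp_k-a_kg_k,\qquad y_{k+1}=y_k+p_{k+1}-bg_k,\tag{4}$$

with $\rho_k=\frac{s-1}{s+2}$ and $a_k=\frac{a(s+1)-2b}{s+2}$.

**Remark 2.4.** The following interpretation is not needed in the proofs. In the limit $(\rho_k,a_k)=(1,a)$, equation (4) becomes

$$y_{k+1}-2y_k+y_{k-1}=-h^2g_k-h\beta(g_k-g_{k-1}).$$

The vector $g_k+(n-1)(g_k-g_{k-1})$ is the unbiased SAGA estimator of Defazio et al. (2014). So an amount $(n-1)h$ of the damping is spent on removing the lag of SAG. Only the remainder can absorb the noise.

### 2.2 Strongly convex case

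Suppose $f$ is $\mu$-strongly convex. The components need only be convex.

**Definition 2.5.** *Let $r=h\sqrt\mu$. The scheme is*

$$y_k=\frac{x_k+rv_k}{1+r},\qquad x_{k+1}=y_k-h\beta g_k,\qquad v_{k+1}=(1-r)v_k+ry_k-\frac h{\sqrt\mu}g_k.\tag{SAG-SC}$$

For $\beta=1/\sqrt L$, this is (Sto-FE-SC) of Anonymous. Here $p_k=y_k-x_k=r(v_k-y_k)$, and (4) holds with $\rho_k=\frac{1-r}{1+r}$ and $a_k=\frac{a-rb}{1+r}$.

## 3 Liapunov analysis

As in Anonymous, our Liapunov functions have the form $\tilde E_k=E_k+I_k$, where $I_k$ accounts for the errors. Our correction $I_k$ is built from the gap function, evaluated at $y_k$ and at $x^*$. Bregman terms attached to a gradient table are also used by Defazio et al. (2014) and Lan & Zhou (2018a). Both cases rest on one inequality.

**Lemma 3.1.** *Let $k\ge1$ and $\theta,\alpha,c\ge0$, and put $U=y_k+\theta(y_k-y_{k-1})$. Define*

$$\Phi=(1+\theta)F(y_k)-\theta F(y_{k-1}),\qquad \Psi=(1+\theta)B_{k-1}(y_k)-\theta B_{k-1}(y_{k-1})-B_{k-1}(x^*).$$

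*Then*

$$\tfrac12\mathbb E_k|U-c\delta_k-x^*|^2-\tfrac12|U+\alpha g_{k-1}-x^*|^2\le-\alpha\Phi-(c-\alpha)\Psi-cD_k+c^2LB_{k-1}(y_k).\tag{5}$$

*Proof.* Expand both squares about $U-x^*$, discard $-\frac{\alpha^2}2|g_{k-1}|^2$, and apply (2). The left side is at most

$$(c-\alpha)\langle g_{k-1},U-x^*\rangle-c\langle\nabla f(y_k),U-x^*\rangle+c^2LB_{k-1}(y_k).$$

Since $F-B_{k-1}$ is affine with gradient $g_{k-1}$, the first inner product equals $\Phi-\Psi$. The second is at least $\Phi+D_k$, because

$$\langle\nabla f(y_k),y_k-x^*\rangle=F(y_k)+D_k,\qquad\langle\nabla f(y_k),y_k-y_{k-1}\rangle\ge F(y_k)-F(y_{k-1}).\qquad□$$

### 3.1 Convex case

**Definition 3.2.** *Let $\eta=1-nh/\beta$ and $z_k=v_k-\frac{b(s-1)}2g_k$. Set $\tilde E_k=E_k+I_k$, where*

$$E_k=(s+1)(as+b)F(y_k)+2|z_k-x^*|^2,$$

$$I_k=\frac{bs}n\big(\eta(s+1)-n-1\big)B_k(y_k)+2b(s-1)B_k(x^*).$$

**Theorem 3.3.** *Suppose $h<h_*(\beta)$, and let $\sigma=1-h/h_*$. For every $k_0\ge2$, the iterates of (SAG-C) satisfy*

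$$\sup_kk^2\,\mathbb EF(y_k)<\infty,\qquad \sup_kk^2F(y_k)<\infty\quad\text{almost surely}.$$

*If also $k_0\ge2(n+1)/\sigma$, then for all $k\ge0$,*

$$\mathbb EF(y_k)\le\frac1{t_k^2}\Big[2R^2+t_0^2\Big(F(x_0)+\frac{\beta^2}2|\nabla f(x_0)|^2\Big)\Big].\tag{6}$$

The proof is in Appendix A.

### 3.2 Strongly convex case

**Definition 3.4.** *Let $\omega=\beta\sqrt\mu$, $\eta=1-nh/\beta-nr$, $K=\frac\omega{1+r}-nr$, and $z_k=(1-r)(v_k-\frac brg_k)+ry_k$. Set $\tilde E_k=E_k+I_k$, where*

$$E_k=(1+\omega)F(y_k)+\frac\mu2|z_k-x^*|^2,\qquad I_k=\frac{\omega\eta}{nr}B_k(y_k)+KB_k(x^*).$$

**Theorem 3.5.** *Suppose $f$ is $\mu$-strongly convex and*

$$h\Big(\frac n\beta+L\beta+n\sqrt\mu\Big)\le1.\tag{7}$$

*Then the iterates of (SAG-SC) satisfy*

$$\mathbb EF(y_k)\le(1+h\sqrt\mu)^{-k}\Big(F(x_0)+\frac\mu2R^2+\frac{\beta^2}2|\nabla f(x_0)|^2\Big).$$

**Corollary 3.6.** *(i) Suppose $f$ is $\mu$-strongly convex. With $\beta=\sqrt{n/L}$ and equality in (7),*

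$$\mathbb EF(y_k)\le(n+2)\Big(1-\frac1{n+1+2\sqrt{nC_f}}\Big)^kF(x_0).$$

*(ii) Without strong convexity, one run of (SAG-SC) on a regularized problem, followed by one run of (SAG-C), gives expected error at most $\varepsilon$ with $O(n\log n+\sqrt{nLR^2/\varepsilon})$ component gradients.*

The proofs are in Appendices B and C.

## 4 Lower bounds

### 4.1 Convex case

**Theorem 4.1.** *Suppose $h\ge\frac n{n-1}h_*(\beta)$. On $\mathbb R$, let*

$$f_1(x)=\frac L2x^2,\qquad f_2=\dots=f_n=0,\qquad x_0\ne0.$$

*For every $k_0\ge2$, the iterates of (SAG-C) satisfy*

$$\limsup_{k\to\infty}\big(\mathbb EF(y_k)\big)^{1/k}>1,\qquad\limsup_{k\to\infty}\big(\mathbb EF(x_k)\big)^{1/k}>1.$$

*The same holds for (SAG-SC) whenever $\mu\in(0,L/n]$ is small enough, depending on $n,L,h,\beta$.*

We use the second moment operator of a jump linear system (Costa et al., 2005). For earlier uses of jump systems in finite sum optimization, see Hu et al. (2017). Assran & Rabbat (2020) give a divergent example for Nesterov's method without variance reduction.

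We also use the Perron–Frobenius theorem for cones (Berman & Plemmons, 1994, Chapter 1): if a linear map on a finite-dimensional space preserves a closed, convex, pointed cone with nonempty interior, then its spectral radius is an eigenvalue with an eigenvector in the cone.

*Proof of Theorem 4.1.* **Step 1: the limiting system.** Put $q=1/n$ and $\lambda=L/n$, and let $\xi_k$ be the indicator of $i_k=1$. Then

$$g_k=g_{k-1}+\xi_k(\lambda y_k-g_{k-1}).$$

For $k\ge1$, let $u_k=y_k-y_{k-1}=p_k-bg_{k-1}$ and $Z_k=(y_k,u_k,g_{k-1})$. By (4), $Z_{k+1}=M^{(k)}_{\xi_k}Z_k$, where the two matrices depend continuously on $(\rho_k,a_k)$.

This pair tends to $(1,a)$ as $k\to\infty$ in (SAG-C), and as $\mu\to0$ in (SAG-SC). The limiting matrices $M_0,M_1$ map $(y,u,g)$ to $(y',u',g')$, where, with $e=\lambda y-g$,

$$g'=g+\xi e,\qquad u'=u-ag-(a+b)\xi e,\qquad y'=y+u'.\tag{8}$$

Let $\varrho(\lambda)$ be the spectral radius of the map

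$$\mathcal T\Sigma=(1-q)M_0\Sigma M_0^\top+qM_1\Sigma M_1^\top$$

on symmetric matrices. This map preserves the positive semidefinite cone. In Steps 2 and 3 we let $\lambda$ vary.

**Step 2: $\varrho(\lambda)\ne1$ for every $\lambda\ge L/n$.** Otherwise $\mathcal T$ has a nonzero positive semidefinite fixed point $\Sigma$. Take a random vector $(y,u,g)$ with second moment matrix $\Sigma$, and an independent Bernoulli variable $\xi$ with mean $q$. Then $(y',u',g')$ has the same second moments. Write

$$X=\mathbb Eg^2,\qquad S=\mathbb Ee^2,\qquad\nu=q(a+b)-a.$$

From $\mathbb Eg'^2=\mathbb Eg^2$ we get $\mathbb E[ge]=-S/2$. Since $\lambda y=g+e$, it follows that

$$\lambda\mathbb E[ye]=S/2,\qquad\lambda\mathbb E[yg]=X-S/2,\qquad\lambda^2\mathbb Ey^2=X.\tag{9}$$

Squaring the identity $u'+(a+b)g'=u+bg$ gives $\mathbb E[ug]=-(b+a/2)X$. The identity $(y'-u')g'=yg'$ gives $\mathbb E[ug]=-q\mathbb E[ye]$. Therefore

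$$qS=\lambda(a+2b)X.\tag{10}$$

The identities $(y'-u')^2=y^2$ and $(y'-u')u'=yu'$ give

$$2\mathbb E[yu]=\mathbb Eu^2=a\mathbb E[yg]+q(a+b)\mathbb E[ye]=\frac{aX+\nu S/2}\lambda.\tag{11}$$

Hence $\mathbb E[ue]=\lambda\mathbb E[yu]-\mathbb E[ug]=(a+b)X+\nu S/4$. On the other hand, $\mathbb E[u'g']=\mathbb E[ug]$ gives $q\mathbb E[ue]=aX+qbS/2$. Comparing the two expressions,

$$4\nu X=qS(2b-\nu).$$

If $X=0$, then (9)–(11) force $\Sigma=0$. So $X>0$, and (10) yields

$$4\nu=\lambda(a+2b)(2b-\nu).$$

Now $2b-\nu=(2-q)b+(1-q)a>2(1-q)b$, so $\nu>(1-q)\lambda b^2$. Multiply by $n/b$ and use $n\lambda\ge L$ to obtain

$$1-\frac{(n-1)h}\beta>\Big(1-\frac1n\Big)Lh\beta.$$

This says $h<\frac n{n-1}h_*$, a contradiction.

**Step 3: $\varrho(L/n)>1$.** We have $\mathcal T^j(I)\succeq q^jM_1^j(M_1^j)^\top$. Thus $\varrho(\lambda)$ is at least $q$ times the squared spectral radius of $M_1$. Since $\operatorname{tr}M_1=2-(a+b)\lambda$, we get $\varrho(\lambda)\to\infty$ as $\lambda\to\infty$. The function $\varrho$ is continuous, so Step 2 proves the claim.

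**Step 4: growth of the state.** Return to $\lambda=L/n$. The Perron–Frobenius theorem for the adjoint of $\mathcal T$ gives a nonzero positive semidefinite quadratic form $Q$ with

$$(1-q)Q(M_0Z)+qQ(M_1Z)=\varrho\,Q(Z).$$

The kernel of $Q$ is invariant under both $M_0$ and $M_1$. The matrix $M_0$ has a single Jordan block, so its only nonzero proper invariant subspaces are $\{u=g=0\}$ and $\{g=0\}$. Neither is invariant under $M_1$, because $M_1(1,0,0)$ has last coordinate $\lambda$. Hence $Q$ is positive definite.

Fix $1<\varrho'<\varrho$. By continuity,

$$\mathbb E_kQ(Z_{k+1})\ge\varrho'Q(Z_k)$$

for large $k$ in (SAG-C), and for small $\mu$ in (SAG-SC). Also $\mathbb EQ(Z_k)>0$ for every $k$. Indeed, with positive probability the first component has not been resampled, and then $g_{k-1}=\lambda x_0\ne0$. Thus $\mathbb E|Z_k|^2\ge c_1\varrho'^{\,k}$ for some $c_1>0$.

**Step 5: growth of the objective.** Both $y_k$ and $x_k=y_k-u_k-bg_{k-1}$ have the form $\ell(Z_k)$, where $\ell$ is linear and $\ell(1,0,0)\ne0$. The common kernel of $\ell,\ell M_0,\ell M_0^2$ is invariant under $M_0$ and does not contain $(1,0,0)$, so it is zero.

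By continuity again, on the event $\xi_k=\xi_{k+1}=0$ we have

$$\sum_{j=0}^2\ell(Z_{k+j})^2\ge c_2|Z_k|^2$$

for some $c_2>0$, for large $k$ or small $\mu$ respectively. This event is independent of $Z_k$ and has probability $(1-q)^2$. Since $F(x)=\lambda x^2/2$, taking expectations finishes the proof. □

The limit on the time step gives a limit on the rate.

**Corollary 4.2.** *Fix any $h,\beta>0$ and $k_0\ge2$. Let $W_k$ be the supremum of $\mathbb EF(y_k)$ for (SAG-C) over all problems with the given $n$, $L$ and $R>0$. Then*

$$\limsup_{k\to\infty}k^2W_k\ge2\Big(1-\frac1n\Big)^2\Big(\frac n\beta+L\beta\Big)^2R^2.$$

*For $\beta=1/\sqrt L$, the right side is $2(n-1/n)^2LR^2$.*

*Proof.* If $h\ge\frac n{n-1}h_*$, the left side is infinite by Theorem 4.1. Otherwise it suffices to prove the bound $2R^2/h^2$. We use a Huber function, as in Drori & Teboulle (2014).

First run the scheme with a constant input $g_k=G$. Then $x_0-v_k=G(ak^2/4+O(k))$. Summing

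$$s(s+1)x_{k+1}=(s-1)sx_k+2sv_k-bs(s+1)G$$

shows that $y_k=x_0-GA_k$, where $A_k\sim ak^2/8$ does not depend on $G$.

For a given large $k$, put $x_0=R$ and $G=R/(2\max_{j\le k}A_j)$. Let every $f_i$ equal $Lx^2/2$ for $|x|\le G/L$ and $G|x|-G^2/(2L)$ elsewhere. By induction, $y_j\ge R/2\ge G/L$ and $g_j=G$ for all $j\le k$. Therefore

$$F(y_k)\ge\frac{GR}2-\frac{G^2}{2L}=(2-o(1))\frac{R^2}{h^2k^2}.\qquad□$$

**Remark 4.3.** Theorem 4.1 concerns expectations, and we do not claim almost sure divergence. We also leave undecided the interval $h_*\le h<\frac n{n-1}h_*$, whose relative length is $1/(n-1)$.

### 4.2 Strongly convex case

For (SAG-SC), Theorem 4.1 needs $\mu$ to be small. The next result is explicit in the condition number.

**Theorem 4.4.** *Suppose $C_f\ge64$ and $h\le\beta\le1/(8\sqrt\mu)$. Run (SAG-SC) from $x_0\ne0$ with $f_1=\dots=f_n=\lambda x^2/2$. For at least one $\lambda\in\{\mu,L\}$,*

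$$\limsup_{k\to\infty}\big(\mathbb EF(y_k)\big)^{1/k}\ge1-\frac{12\beta\sqrt\mu+26/C_f}n.$$

*For $\beta=1/\sqrt L$, the right side is at least $1-16/(n\sqrt{C_f})$.*

The proof is in Appendix D. In this parameter range, and for large $nC_f$, the rate of Corollary 3.6(i) therefore requires damping at least of order $\sqrt{n/L}$.

## References

Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

F. Alvarez, H. Attouch, J. Bolte, and P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *J. Math. Pures Appl.*, 81, 2002.

Anonymous. Nesterov's method is the discretization of a differential equation with Hessian damping. Manuscript under double-blind review.

M. Assran and M. Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. arXiv:2002.12414, 2020.

H. Attouch, J. Peypouquet, and P. Redont. Fast convex optimization via inertial dynamics with Hessian driven damping. *J. Differential Equations*, 261, 2016.

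H. Attouch, J. Fadili, and V. Kungurtsev. On the effect of perturbations in first-order optimization methods with inertia and Hessian driven damping. arXiv:2106.16159, 2021.

H. Attouch, Z. Chbani, J. Fadili, and H. Riahi. First-order optimization algorithms via inertial systems with Hessian driven damping. *Math. Program.*, 193, 2022.

A. Berman and R. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

H. Choudhary, J. Fadili, and V. Kungurtsev. Inexact and stochastic gradient optimization algorithms with inertia and Hessian driven damping. arXiv:2509.19561, 2025.

O. Costa, M. Fragoso, and R. Marques. *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NIPS*, 2014.

D. Driggs, M. Ehrhardt, and C.-B. Schönlieb. Accelerating variance-reduced stochastic gradient methods. arXiv:1910.09494, 2019.

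Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 145, 2014.

B. Hu, P. Seiler, and A. Rantzer. A unified analysis of stochastic optimization methods using jump system theory and quadratic constraints. *COLT*, 2017.

M. Laborde and A. Oberman. Nesterov's method with decreasing learning rate leads to accelerated stochastic gradient descent. arXiv:1908.07861, 2019.

G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Math. Program.*, 171, 2018a.

G. Lan and Y. Zhou. Random gradient extrapolation for distributed and stochastic optimization. *SIAM J. Optim.*, 28, 2018b.

N. Le Roux, M. Schmidt, and F. Bach. A stochastic gradient method with an exponential convergence rate for finite training sets. *NIPS*, 2012.

H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. *NIPS*, 2015.

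J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 25, 2015.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Springer, 2013.

M. Schmidt, N. Le Roux, and F. Bach. Minimizing finite sums with the stochastic average gradient. *Math. Program.*, 162, 2017.

B. Shi, S. Du, M. Jordan, and W. Su. Understanding the acceleration phenomenon via high-resolution differential equations. *Math. Program.*, 195, 2022.

W. Su, S. Boyd, and E. Candès. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *NIPS*, 2014.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

K. Zhou. Direct acceleration of SAGA using sampled negative momentum. arXiv:1806.11048, 2018.

## A Proof of Theorem 3.3

For $k\ge1$, apply Lemma 3.1 with

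$$\theta=\frac{s-1}2,\qquad c=\frac{b(s-1)}{2n},\qquad\alpha=\frac{as+b}2,\qquad\text{so that}\quad c-\alpha=\frac b{2n}(\eta s-n-1).$$

Since $y_k-y_{k-1}=p_k-bg_{k-1}$ and $v_k=y_k+\theta p_k$, we have $U=v_k-\theta bg_{k-1}$. Together with $v_{k-1}=v_k+\frac{as}2g_{k-1}$, this gives

$$U-c\delta_k=z_k,\qquad U+\alpha g_{k-1}=z_{k-1}.$$

Multiply (5) by $4$ and add the remaining terms of $\mathbb E_k\tilde E_k-\tilde E_{k-1}$, using (3). The resulting upper bound has the following coefficients.

| Term | Coefficient |
|---|---|
| $F(y_k)$ | $(s+1)(as+b)-4\alpha(1+\theta)=0$ |
| $F(y_{k-1})$ | $4\alpha\theta-s(a(s-1)+b)=-b$ |
| $D_k$ | $-4c+2b(s-1)/n=0$ |
| $B_{k-1}(y_{k-1})$ | $4(c-\alpha)\theta-\frac bn(s-1)(\eta s-n-1)=0$ |
| $B_{k-1}(x^*)$ | $4(c-\alpha)+2b(s-1)(1-\frac1n)-2b(s-2)=-2as$ |

The remaining coefficient, that of $B_{k-1}(y_k)$, is

$$\begin{aligned}&\frac{Lb^2(s-1)^2}{n^2}-\frac bn(s+1)(\eta s-n-1)+\Big(1-\frac1n\Big)\frac{bs}n\big(\eta(s+1)-n-1\big)\\&\qquad=-\frac b{n^2}\Big[\eta s(s+1)-Lb(s-1)^2-(n+1)(s+n)\Big].\end{aligned}$$

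Since $\eta-Lb=\sigma$, the bracket is at least $\sigma s(s+1)-(n+1)(s+n)$. This is nonnegative when $s\ge2(n+1)/\sigma$.

Choose an integer $k_1\ge0$ with $k_1+k_0\ge2(n+1)/\sigma$. We have shown that $(\tilde E_k)_{k\ge k_1}$ is a supermartingale. For these $k$, we have $I_k\ge0$ because $\eta\ge\sigma$. Also $\beta>h$, so

$$\tilde E_k\ge t_k(t_k-h+\beta)F(y_k)\ge t_k^2F(y_k).$$

The variable $\tilde E_{k_1}$ takes finitely many values, so its mean is finite. This gives the rate in expectation. A nonnegative supermartingale is almost surely bounded, which gives the almost sure rate.

If $k_0\ge2(n+1)/\sigma$, take $k_1=0$. We have $g_0=\nabla f(x_0)$, $B_0(y_0)=0$ and $B_0(x^*)=\langle g_0,x_0-x^*\rangle-F(x_0)$. The inner products in $\tilde E_0$ cancel, leaving

$$\tilde E_0=2R^2+\big(as(s+1)+b(3-s)\big)F(x_0)+\frac{b^2(s-1)^2}2|g_0|^2,\qquad s=k_0-1.$$

Here $s\ge3$, $as(s+1)\le t_0^2$ and $b(s-1)\le\beta t_0$. This proves (6). □

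## B Proof of Theorem 3.5

Condition (7) gives $\eta\ge Lb$, $Lb\le1$ and $r<1$. It also gives $(1+r)nh/\beta\le nh/\beta+r\le1$, so $K\ge0$. Hence $I_k\ge0$.

Apply Lemma 3.1 with $\theta=1/r$, $c=b/(nr)$ and $\alpha=(a+rb)/r$. Then $U=v_k-\frac brg_{k-1}$, and

$$U-c\delta_k=v_k-\frac brg_k,\qquad U+\alpha g_{k-1}=z_{k-1},$$

$$\mu\alpha=r(1+\omega),\qquad\mu c=\frac\omega n,\qquad\mu(c-\alpha)=\frac{\omega\eta}n.$$

Strong convexity gives $D_k\ge\frac\mu2|y_k-x^*|^2$. By convexity of the squared norm,

$$(1+r)\frac\mu2|z_k-x^*|^2\le\frac\mu2|U-c\delta_k-x^*|^2+r(1+r)D_k.$$

Combine this with $\mu$ times (5) and with (3). We obtain an upper bound for $(1+r)\mathbb E_k\tilde E_k-\tilde E_{k-1}$ in which $F(y_k)$, $F(y_{k-1})$ and $B_{k-1}(y_{k-1})$ cancel. The other coefficients are as follows.

| Term | Coefficient |
|---|---|
| $D_k$ | $r(1+r)-\frac\omega n+\frac{(1+r)K}n=0$ |
| $B_{k-1}(y_k)$ | $\frac\omega{n^2r}\big(Lb-(1+r)\eta\big)\le0$ |
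| $B_{k-1}(x^*)$ | $\frac{\omega\eta}n+(1+r)(1-\frac1n)K-K=r(K-\omega+r)\le0$ |

Therefore $(1+\omega)\mathbb EF(y_k)\le(1+r)^{-k}\tilde E_0$.

It remains to bound $\tilde E_0$. Since $r\omega=\mu b\le1$,

$$K-(1-r)\omega=\frac{r^2\omega}{1+r}-nr\le0.$$

Thus $I_0\le(1-r)\omega\big(\langle g_0,x_0-x^*\rangle-F(x_0)\big)$. Moreover,

$$\frac\mu2|z_0-x^*|^2=\frac\mu2R^2-(1-r)\omega\langle g_0,x_0-x^*\rangle+\frac{(1-r)^2\beta^2}2|g_0|^2.$$

Adding these gives $\tilde E_0\le(1+r\omega)F(x_0)+\frac\mu2R^2+\frac{\beta^2}2|g_0|^2$. Divide by $1+\omega$ to finish. □

## C Proof of Corollary 3.6

(i) With these parameters, $1/r=n+2\sqrt{nC_f}$. Use $\frac\mu2R^2\le F(x_0)$ and $|\nabla f(x_0)|^2\le2LF(x_0)$ in Theorem 3.5.

(ii) Add $\frac L{2n}|x-x_0|^2$ to every component. The new problem has smoothness constant $L+L/n$ and strong convexity constant $L/n$. Its minimizer $\hat x$ satisfies $F(\hat x)+\frac L{2n}|\hat x-x_0|^2\le\frac L{2n}R^2$. Hence

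$$F(\hat x)\le\frac{LR^2}{2n},\qquad|\hat x-x_0|\le R,\qquad|\nabla f(\hat x)|=\frac Ln|\hat x-x_0|\le\frac{LR}n.$$

The initial gap of the new problem is at most $LR^2/2$. By (i) and strong convexity, $O(n\log n)$ steps produce a point $\bar x$ with $\mathbb E|\bar x-\hat x|^2\le R^2/n^2$. By smoothness and the triangle inequality,

$$\mathbb EF(\bar x)\le\frac{2LR^2}n,\qquad\mathbb E|\nabla f(\bar x)|^2\le\frac{4L^2R^2}{n^2},\qquad\mathbb E|\bar x-x^*|^2\le7R^2.$$

Now run (SAG-C) on $f$ from $\bar x$, with $\beta=\sqrt{n/L}$, $h=1/(4\sqrt{nL})$ and $k_0=4(n+1)$. Here $\sigma=1/2$. Apply (6) conditionally on $\bar x$ and take expectations to obtain $\mathbb EF(y_k)=O(nLR^2/k^2)$, with an absolute constant. □

## D Proof of Theorem 4.4

Put $\omega=\beta\sqrt\mu$, so that $r\le\omega\le1/8$. The means of the iterates satisfy (4) and, by (2),

$$n\,\mathbb Eg_k=(n-1)\mathbb Eg_{k-1}+\lambda\,\mathbb Ey_k.$$

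This also holds for $k=0$ if we set $g_{-1}=\lambda x_0$. Define

$$\psi(z)=(1+r)z-1+r,\qquad N(z)=nz-n+1,$$

$$\chi_\lambda(z)=(z-1)\psi(z)N(z)+\lambda z\big((a+b)z-(1-r)b\big).$$

Taking generating functions, with $p_0=0$, gives

$$\sum_{k\ge0}(\mathbb Ey_k)z^{-k}=x_0\frac{\psi(z)N(z)^2}{\chi_\lambda(z)}-(n-1)x_0.$$

Every root $z_0$ of $\chi_\lambda$ other than $\frac{1-r}{1+r}$ and $1-\frac1n$ is a pole. For such a root, Jensen's inequality gives

$$\limsup_{k\to\infty}\big(\mathbb EF(y_k)\big)^{1/k}\ge|z_0|^2.\tag{12}$$

If $\chi_L$ has a root outside the closed unit disc, we are done. Suppose it has none. With $m=2n-1$,

$$(1-w)^3\chi_L\Big(\frac{1+w}{1-w}\Big)=4w(w+r)(1+mw)+L(1-w^2)\big(a+rb+(a+(2-r)b)w\big).$$

Write this polynomial as $\sum_{j=0}^3c_jw^j$. It is a positive multiple of $\prod_j\big((1-z_j)+(1+z_j)w\big)$, where the $z_j$ are the roots of $\chi_L$. So it is a product of two real polynomials with nonnegative coefficients, of degrees at most one and two. This implies the Routh–Hurwitz inequality $c_1c_2\ge c_0c_3$. Expanding,

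$$0\le c_1c_2-c_0c_3=16r(1+mr)-8L(1-r)\big((n-1)a-(1+nr)b\big).$$

Use $La=C_fr^2$, $Lb=C_fr\omega$ and $r\le1/8$ to obtain

$$(n-1)r-(1+nr)\omega\le\frac{16}{7C_f}(1+2nr).$$

Since $n-1\ge n/2$, $\omega\le1/8$ and $C_f\ge64$, this yields

$$nr\le\frac{56}{17}\Big(\omega+\frac{16}{7C_f}\Big)\le\frac9{17}.\tag{13}$$

Now take $\lambda=\mu$. We have $\chi_\mu(1)=r^2(1+\omega)$ and $\chi_\mu'(1)\ge2r$. The ratio $\chi_\mu'(1)/\chi_\mu(1)$ is the sum of $1/(1-z)$ over the three roots. Hence some root satisfies

$$|1-z_0|\le\frac32r(1+\omega)\le\frac{27}{16}r.$$

The two excluded points are farther from $1$: their distances are $\frac{2r}{1+r}\ge\frac{16}9r$ and, by (13), $\frac1n\ge\frac{17}9r$. So (12) applies, and (13) gives

$$|z_0|^2\ge1-\frac{27}8r\ge1-\frac{12\omega+26/C_f}n.$$

For $\beta=1/\sqrt L$, we have $\omega=C_f^{-1/2}$ and $26/C_f\le4C_f^{-1/2}$, which gives the last assertion. □
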